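# Sharp Bounds on Controller Order and Convergence Rate for Safe Adaptive Regulation under Unknown Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many states an adaptive controller needs to regulate $n$ second-order systems inside box constraints. Each system carries an unknown load at the target and has an input gain of known sign and arbitrary unknown magnitude. The controller is time invariant and locally Lipschitz, and it must achieve safety, boundedness, and convergence from every safe plant state and every initial controller state. At least $n$ states are necessary. If a $C^2$ controller has exactly $n$ states, then, for almost every load and almost every initial state, the position error is neither integrable nor $o(1/t)$. Faster convergence would force a Hopf bifurcation at a smaller input gain. Two explicit smooth constraint-lifting controllers show that these bounds are sharp. One has $n$ states and error $O(1/t)$. The other has $n+1$ states and converges exponentially, with constants that depend on the solution. The results are illustrated on a DC motor with unknown inertia and load torque.

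**Keywords:** Adaptive control, state constraints, minimal controller order, Hopf bifurcation.

## I. Introduction

Position and velocity constraints can be enforced by barrier Lyapunov functions [2] or by mapping the safe set onto an unconstrained space [3]. Portella Delgado and Goel [1] combine the second approach, which they call constraint lifting, with adaptation for a second-order plant with unknown drift and input coefficients. Their controller has two states, their drift vanishes at rest, and they give no convergence rate. This suggests three improvements: admit a drift that acts at rest, such as a load torque; remove one controller state; and obtain exponential convergence.

Existing designs achieve parts of this goal. Adaptive backstepping handles a load and an unknown input gain with two estimates per axis [4]. PID control needs one state, and Zhao, Zhu, and Guo [5] characterize the gains that give global regulation, assuming derivative bounds on the drift and a known lower bound on the input gain. Karafyllis and Krstic [6] use one state and no such bounds, but under a persistent load they guarantee convergence only to an assignable neighborhood. Nonlinear PI control [7] replaces parameter estimation by a one-dimensional search.

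Existing order bounds do not decide whether the improvements are compatible. The internal model principle [8] calls for one integrator per constant load. For locally exponentially stable plants, Natarajan and Weiss [9] construct local regulators of minimal order that consist of an internal model alone. In universal stabilization, the order of an adaptive controller is compared with that of linear compensators for the individual plants [10], [11]. Such plant-by-plant arguments cannot force more than one state per axis here, since each plant is locally exponentially regulated by some PID controller. The recent impossibility theorem in [12] concerns linear PID laws with scalar gains.

This paper proves a lower bound for arbitrary nonlinear control laws by following one equilibrium through the family of plants. We consider $n$ loaded copies of the plant in [1], with no bounds on the parameters. The controllers are time invariant and must regulate safely, with bounded state, from every initial condition. There are three contributions.

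First, such a controller has at least $n$ states. If it has exactly $n$ and is $C^1$, convergence is not exponential for almost every load and initial state. If its derivative is also $\beta$-Hölder, the error is not $o(t^{-1/\beta})$ in the same sense (Theorem 1).

Second, for each $\beta\in(0,1]$, an $n$-state controller of this regularity attains $O(t^{-1/\beta})$. A merely Lipschitz one converges exponentially (Theorem 2).

Third, one additional state, shared by all axes, gives a smooth controller for which every solution converges exponentially (Theorem 3). The least order for smooth exponential regulation is therefore $n+1$. Without loads, a single state suffices (Proposition III.7). Thus a smooth controller can make any two of the three improvements to [1], but not all three. To our knowledge, this separation between order $n$ and order $n+1$ is new.

Section II states the problem. Section III proves the lower bound and constructs and analyzes the controllers. Section IV treats the DC motor, and Section V concludes. Two technical proofs appear in the appendices.

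## II. Problem Formulation

Consider $n\ge1$ axes

$$
\dot x_{1i}=g_{1i}(x_{1i})x_{2i},\qquad
\dot x_{2i}=f_{2i}(x_{1i},x_{2i})\Theta_{1i}+g_{2i}(x_{1i},x_{2i})u_i\Theta_{2i},
\tag{1}
$$

with scalar states and inputs, known functions, and unknown constants $\Theta_{1i},\Theta_{2i}$. The safe set is

$$
\mathcal S=\prod_{i=1}^n(-\bar x_{1i},\bar x_{1i})\times(-\bar x_{2i},\bar x_{2i}),
$$

and the targets satisfy $|x_{{\rm d}i}|<\bar x_{1i}$. The plant of [1] is the case $n=1$.

**Assumption 1.** The functions in (1) are smooth, that is, $C^\infty$, and $g_{1i},g_{2i}$ do not vanish on the safe set. Each $\Theta_{2i}$ is nonzero with known sign $\sigma_i$. The parameters are otherwise arbitrary.

**Assumption 2.** For every $i$, $f_{2i}(x_{{\rm d}i},0)\ne0$.

**Remark 1.** Assumption 2 means that an unknown input is needed to hold each axis at its target. This is excluded in [1], where $f_2$ vanishes exactly when $x_2=0$. Both assumptions are in force throughout, except in Proposition III.7.

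A *controller of order $m$* is a system

$$
u=\kappa(x,\eta),\qquad \dot\eta=h(x,\eta),\qquad \eta\in\mathcal O,
\tag{2}
$$

where $\mathcal O\subseteq\mathbb R^m$ is open and nonempty, and $\kappa,h$ are locally Lipschitz and independent of the unknown parameters. It may couple the axes in any way. It is $C^{1,\beta}$ if the first derivatives of $\kappa,h$ are locally $\beta$-Hölder. In particular, a $C^2$ controller is $C^{1,1}$.

We call (2) a *safe regulator* if, for all admissible parameters and every initial state in $\mathcal S\times\mathcal O$,

1. the solution remains in a compact subset of $\mathcal S\times\mathcal O$, and
2. $x_{1i}(t)\to x_{{\rm d}i}$ and $x_{2i}(t)\to0$ for every $i$.

**Remark 2.** This is the form of guarantee stated in Theorem 1 of [1], which places no condition on the initial estimates. That theorem does need such a condition, since every state with zero velocity and zero reciprocal-gain estimate is an equilibrium. We do not use it.

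## III. Order Bounds in Lifted Coordinates

We use the hyperbolic-tangent lifting of [1], normalized at the target. The axis index is omitted when only one axis is involved. Let

$$
\gamma(x_1)=\frac{\bar x_1\bar x_2\,g_1(x_1)}{\bar x_1^2-x_1^2},\qquad f_{\rm d}=f_2(x_{\rm d},0),
$$

and define

$$
e=\frac{\operatorname{artanh}(x_1/\bar x_1)-\operatorname{artanh}(x_{\rm d}/\bar x_1)}{\gamma(x_{\rm d})},\qquad
v=\operatorname{artanh}\frac{x_2}{\bar x_2},\qquad
\nu=\frac{\sigma g_2\cosh^2v}{\bar x_2}\,u .
$$

Each axis becomes

$$
\dot e=\Phi(e)\tanh v,\qquad \dot v=b\big(\lambda F(e,v)+\nu\big),
\tag{3}
$$

where

$$
\Phi=\frac{\gamma(x_1)}{\gamma(x_{\rm d})},\qquad
F=\frac{f_2\cosh^2v}{f_{\rm d}},\qquad
b=|\Theta_2|,\qquad
\lambda=\frac{f_{\rm d}\Theta_1}{b\,\bar x_2}.
$$

Note that $\Phi>0$ and $\Phi(0)=F(0,0)=1$. The vector of *loads* $\lambda$ and the vector of *gains* $b$ range independently over $\mathbb R^n$ and $(0,\infty)^n$.

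The lifting is a diffeomorphism from $\mathcal S$ onto $\mathbb R^{2n}$. It preserves the order and regularity of a controller, which we now write as $\nu=\kappa(e,v,\eta)$, $\dot\eta=h(e,v,\eta)$. Bounded lifted states give safety. Near the target, $|e|$ and $|x_1-x_{\rm d}|$ are comparable, so all rates below also hold in the original coordinates.

The letters $c,C$ denote positive constants that may depend on the solution and change between occurrences. The following observability estimate is used for both the lower and the upper bounds.

**Proposition III.1.** Let $\varphi:\mathbb R^N\to\mathbb R^N$ be Lipschitz and positively homogeneous of degree one. Let $\Gamma$ be a matrix such that the only solution of $\dot w=\varphi(w)$ with $\Gamma w=0$ on $[0,1]$ is zero. If $\dot w=\varphi(w)+o(|w|)$ as $t\to\infty$, then, for each $q>0$ and all large $t$,

$$
\int_t^{t+1}|\Gamma w|^q\ge c\,|w(t)|^q.
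\tag{4}
$$

*Proof.* Otherwise there are $t_j\to\infty$ such that $w_j=w(t_j+\cdot)/|w(t_j)|$ satisfies $\int_0^1|\Gamma w_j|^q\to0$. By Gronwall's inequality, the $w_j$ are uniformly bounded and uniformly Lipschitz on $[0,1]$. A subsequence converges uniformly to a solution of $\dot w=\varphi(w)$ with $|w(0)|=1$ and $\Gamma w=0$, a contradiction. ∎

### A. Lower Bound

For a given controller, define

$$
\Lambda(\eta)=-\kappa(0,0,\eta),\qquad H(\eta)=h(0,0,\eta).
$$

**Proposition III.2 (Limit points).** A safe regulator has order $m\ge n$. If $m=n$ and the regulator is $C^1$, there is a null set $\mathcal N\subset\mathbb R^n$ with the following property. For $\lambda\notin\mathcal N$ and every $b$, each solution converges to one of at most countably many equilibria $(0,0,\eta_*)$, and at each of them

$$
\det D\Lambda(\eta_*)\ne0,\qquad DH(\eta_*)=0.
\tag{5}
$$

*Proof.* The $\omega$-limit set of a solution is nonempty, connected, invariant, and contained in $\{e=v=0\}$. Invariance gives $\dot v=0$ on it, and hence $\Lambda(\eta)=\lambda$. Thus $\Lambda$ maps $\mathcal O$ onto $\mathbb R^n$. Since $\Lambda$ is locally Lipschitz, $m\ge n$.

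For $m=n$, let

$$
\mathcal N=\Lambda(\{\det D\Lambda=0\})\ \cup\ \Lambda(\{H=0,\ DH\ne0\}).
$$

The first set is null by Sard's theorem. The second is null because $\{H=0,\ DH\ne0\}$ lies locally in a $C^1$ hypersurface. For $\lambda\notin\mathcal N$, the set $\Lambda^{-1}(\lambda)$ is discrete, hence countable. Each $\omega$-limit set is therefore a single point, which is an equilibrium. In particular $H(\eta_*)=0$, and (5) follows. ∎

We need a Hopf theorem that allows multiple and resonant eigenvalues. The following is a special case of Theorem 3.5(e) of Hooton, Balanov, Krawcewicz, and Rachinskii [13]; see also [14]. It is obtained by cutting off the vector field outside a neighborhood of zero and taking a large box in their condition (P4).

**Proposition III.3 ([13]).** Let $f(\tau,w)$ be $C^1$ for $\tau\in[\tau_-,\tau_+]$ and $w$ near zero, with $f(\tau,0)=0$. Suppose that $\partial_wf(\tau,0)$

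- is invertible for every $\tau$,
- has purely imaginary eigenvalues for exactly one $\tau$, which lies in $(\tau_-,\tau_+)$, and
- has different numbers of eigenvalues in the open right half-plane at $\tau_-$ and $\tau_+$.

Then every neighborhood of zero contains a nonconstant periodic orbit of $\dot w=f(\tau,w)$ for some $\tau\in[\tau_-,\tau_+]$.

**Proposition III.4 (No Hurwitz equilibrium).** Consider a $C^1$ safe regulator of order $n$, and let $\lambda\notin\mathcal N$. For every $b$, no closed-loop equilibrium has a Hurwitz Jacobian.

*Proof.* Suppose that $(0,0,\eta_*)$ has a Hurwitz Jacobian. Keep $\lambda$ fixed and replace $b$ by $\tau b$, where $0<\tau\le1$. The point remains an equilibrium. With $B=\operatorname{diag}(b)$, (5) shows that its Jacobian has the form

$$
A_\tau=\begin{bmatrix}0&I&0\\ \tau BG_1&\tau BG_2&\tau BG_3\\ h_1&h_2&0\end{bmatrix},
\qquad G_3=-D\Lambda(\eta_*),
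\tag{6}
$$

where the $n\times n$ matrices $G_j,h_j$ do not depend on $\tau$. Block elimination gives

$$
\det(\mu I-A_\tau)=\det\!\Big(\mu^3I-\tau B\big[\mu^2G_2+\mu(G_1+G_3h_2)+G_3h_1\big]\Big).
\tag{7}
$$

Set $\mu=0$. Since $A_1$ is Hurwitz, $M=BG_3h_1$ is invertible, and hence so is $A_\tau$ for every $\tau>0$.

Next, substitute $\mu=\tau^{1/3}\xi$ in (7) and divide by $\tau^n$. As $\tau\to0$, the resulting monic polynomial converges to $\det(\xi^3I-M)$. Every nonzero complex number has a cube root with positive real part. Therefore $A_\tau$ has an eigenvalue in the open right half-plane for all small $\tau$.

The polynomial $\tau\mapsto\det(A_\tau\otimes I+I\otimes A_\tau)$ is nonzero at $\tau=1$ and vanishes whenever $A_\tau$ has an imaginary eigenvalue. There are thus finitely many such $\tau$, and the number of right half-plane eigenvalues changes across one of them. Proposition III.3, applied on a short interval around that value, gives a nonconstant periodic solution for an admissible plant $(\lambda,\tau b)$. This contradicts Proposition III.2. ∎

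The next proposition converts this spectral statement into a statement about rates. It allows arbitrary Jordan structure and is proved in Appendix A.

**Proposition III.5 (Fast solutions are exceptional).** Let $f$ be a $C^1$ vector field on an open set containing zero. Suppose that $f(0)=0$ and that $A=Df(0)$ is not Hurwitz. Then the initial states whose solutions satisfy

$$
\lim_{t\to\infty}|w(t)|\exp\Big(L\int_0^t\|Df(w(\tau))-A\|\,d\tau\Big)=0
\quad\text{for every }L>0
\tag{8}
$$

form a null set.

**Theorem 1.** Under Assumptions 1 and 2, every safe regulator has order at least $n$. For each $C^1$ safe regulator of order $n$, there is a null set $\mathcal N\subset\mathbb R^n$ such that, for every load $\lambda\notin\mathcal N$, every gain $b$, and almost every initial state, $e(t)$ does not decay exponentially. If the regulator is $C^{1,\beta}$ with $0<\beta\le1$, then, with the same quantifiers,

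$$
\limsup_{t\to\infty}t^{1/\beta}|e(t)|>0,\qquad \int_0^\infty|e(t)|^\beta dt=\infty.
\tag{9}
$$

*Proof.* The order bound is in Proposition III.2. Fix $\lambda\notin\mathcal N$ and $b$. Since there are countably many equilibria, it suffices to consider the solutions converging to one of them. Let $w=(e,v,\eta-\eta_*)$, let $f$ be the closed-loop vector field, and put $\varepsilon(t)=\|Df(w(t))-A_1\|$.

The linearization (6) is observable from $e$. Indeed, $e\equiv0$ implies $v\equiv0$, then $BG_3(\eta-\eta_*)\equiv0$, and $G_3$ is invertible. By (4), each of the following properties of $e$ passes to $w$, and each then implies (8).

- If $w$ decays exponentially, (8) holds because $\varepsilon(t)\to0$.
- In the $C^{1,\beta}$ case, $\varepsilon\le C|w|^\beta$. If $w=o(t^{-1/\beta})$, then $\int_0^t\varepsilon=o(\log t)$.
- In the same case, if $\int_0^\infty|w|^\beta<\infty$, then $\int_0^\infty\varepsilon<\infty$.

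By Propositions III.4 and III.5, the corresponding initial states form a null set. ∎

**Remark 3.** The proof uses arbitrarily small input gains and convergence from *every* initial state, since the periodic orbit may be unstable. The theorem makes no claim when a lower bound on the gains is known, or when convergence is required only from a prescribed initial controller state.

### B. Controller Synthesis

For each axis, define

$$
s=e+v,\qquad W=\tfrac12(e^2+s^2).
$$

By (3), $\dot W=(2s-v)\Phi\tanh v+bs(\lambda F+\nu)$. Using $v\tanh v\ge\tanh^2v$ and Young's inequality gives

$$
\dot W\le2\Phi s^2-\tfrac12\Phi\tanh^2v+bs(\lambda F+\nu).
\tag{10}
$$

*1) A controller of order $n$.* Each axis receives one increasing state, which raises the feedback gain while it searches for the load. The idea of sweeping an oscillating function comes from universal and nonlinear PI control [15], [10], [7]. Let

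$$
\ell(\eta)=\sqrt{1+\eta^2}\,\sin\eta,\qquad K(\eta)=(1+\eta^2)^2,\qquad \rho=1+\Phi+F^2.
$$

Let $\chi\ge0$ be a smooth bounded function that vanishes exactly where $\cos\eta\ge\frac12$. For $\beta\in[0,1]$, choose on each axis

$$
\nu=-\ell(\eta)F-K(\eta)\rho s,\qquad \dot\eta=|s|^{1+\beta}+\chi(\eta),\qquad \eta\in\mathbb R.
\tag{11}
$$

The term $\chi$ keeps the search from stopping at a critical point of $\ell$. Indeed, wherever $\chi=0$,

$$
\ell'(\eta)=\sqrt{1+\eta^2}\Big(\cos\eta+\frac{\eta\sin\eta}{1+\eta^2}\Big)\ge\frac12-\frac{\sqrt3}4>0.
\tag{12}
$$

*2) A controller of order $n+1$.* Combine the usual Lyapunov-based load estimates [4] with one monotone adaptive gain, as in [15], shared by all axes:

$$
\nu_i=-\hat\lambda_iF_i-k\Phi_is_i,\qquad
\dot{\hat\lambda}_i=F_is_i,\qquad
\dot k=\sum_{i=1}^n\Phi_is_i^2,\qquad (\hat\lambda,k)\in\mathbb R^{n+1}.
\tag{13}
$$

### C. Stability Analysis

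**Theorem 2.** Under Assumptions 1 and 2, (11) is a safe regulator of order $n$. For $0<\beta\le1$, it is $C^{1,\beta}$, it is smooth if $\beta=1$, and every solution satisfies $|e|+|v|=O(t^{-1/\beta})$. For $\beta=0$, it is locally Lipschitz and $(e,v)$ decays exponentially along every solution. The constants may depend on the parameters and the initial state.

*Proof.* The regularity is clear from (11). The axes are decoupled, so consider one of them.

*Safety.* We have $\dot s=\Phi\tanh v+b(\lambda-\ell)F-bK\rho s$. Since $\rho\ge\max\{1,\Phi,|F|\}$,

$$
s\dot s\le bK\rho\,|s|\big(\delta(\eta)-|s|\big),\qquad
\delta(\eta)=\frac{b^{-1}+|\lambda-\ell(\eta)|}{K(\eta)}.
\tag{14}
$$

The function $\delta$ is bounded, so $s$ is bounded. The equation $\dot e=\Phi(e)\tanh(s-e)$ shows that $|e|\le\max\{|e(0)|,\sup|s|\}$, and that $s\to0$ implies $e\to0$. Since $\dot\eta$ is bounded, the solution exists for all $t\ge0$.

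*Boundedness of $\eta$.* Suppose that the nondecreasing function $\eta$ tends to infinity. Then $\delta(\eta)\to0$, so (14) gives $s\to0$ and hence $W\to0$. Once $bK\ge2$, (10) and the boundedness of $(e,v)$ give

$$
\dot W\le-2s^2-\tfrac12\Phi\tanh^2v+\frac{b(\lambda-\ell)^2}{4K}
\le-c_0W+\frac{b(\lambda-\ell)^2}{4K}
\tag{15}
$$

for a fixed $c_0>0$.

For large integers $j$, there is $\eta_j=2\pi j+o(1)$ with $\ell(\eta_j)=\lambda$. Since $1<\pi/3$, the function $\chi$ vanishes on $[\eta_j-1,\eta_j]$ for large $j$. On this interval, $|\ell'|=O(j)$ and $K\ge cj^4$. With $d=\eta_j-\eta$, the last term of (15) is therefore at most $\varepsilon_jd^2$, where $\varepsilon_j\to0$.

Choose $t_j$ with $d(t_j)=1$, so that $t_j\to\infty$, and put $Y=W/d^2$. For large $j$ we have $|s|\le1$ after $t_j$. As long as $d>0$,

$$
\dot d\ge-|s|\ge-\sqrt{2Y}\,d,\qquad
\dot Y\le-c_0Y+\varepsilon_j+2\sqrt2\,Y^{3/2}.
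$$

Let $Y_0=c_0^2/32$, and take $j$ so large that $W(t_j)<Y_0$ and $\varepsilon_j<c_0Y_0/2$. Then $Y(t_j)<Y_0$, and $\dot Y<0$ whenever $Y=Y_0$. Hence $Y<Y_0$ persists and $\dot d\ge-\sqrt{2Y_0}\,d$. Thus $d$ never reaches zero, contradicting $\eta\to\infty$.

*Convergence.* It follows that $\eta$ has a finite limit $\eta_\infty$. Barbalat's lemma gives $\dot\eta\to0$, so $s\to0$, $e\to0$, and $\chi(\eta_\infty)=0$. The limit is an equilibrium, so $\ell(\eta_\infty)=\lambda$.

*Rate.* Now put $d=\eta_\infty-\eta\ge0$ and $w=(e,v,d)$. Since $\chi$ is smooth and nonnegative, $\chi(\eta)=O(d^2)$. Up to terms that are $o(|w|)$,

$$
\dot e=v,\qquad \dot v=-a_1s+a_2d,\qquad
\dot d=\begin{cases}0,&\beta>0,\\-|s|,&\beta=0,\end{cases}
$$

where $a_1=3bK(\eta_\infty)>0$ and, by (12), $a_2=b\ell'(\eta_\infty)>0$. If $s\equiv0$ in this limiting system, then $d$ is constant, $\dot e=-e$, and $e=a_2d$. This forces $w=0$. Proposition III.1 therefore gives, for large $t$,

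$$
d(t)-d(t+1)\ge\int_t^{t+1}|s|^{1+\beta}\ge c\,d(t)^{1+\beta}.
$$

For $\beta=0$, $d$ decays exponentially. For $\beta>0$, either $d$ eventually vanishes, or convexity gives $d(t+1)^{-\beta}\ge d(t)^{-\beta}+\beta c$. In both cases $d=O(t^{-1/\beta})$.

Finally, $\mu^2+a_1\mu+a_1$ is Hurwitz. In a corresponding Lyapunov norm, the upper right derivative of $\|(e,v)\|$ is at most $-c\|(e,v)\|+Cd$ for large $t$. The stated bounds on $(e,v)$ follow. ∎

The limiting gain of an adaptive controller need not be stabilizing along every solution; see [16]. The next proposition, proved in Appendix B, gives an exponential rate even when the limiting linearization is unstable or has a pair of imaginary eigenvalues.

**Proposition III.6.** Let $f(w,k)$ be smooth, with $f(0,k)=0$ and $A(k)=\partial_wf(0,k)$. Let $\dot w=f(w,k(t))$, where $w\to0$ and $w\in L^2$. Suppose that $k$ is $C^1$ and nondecreasing, $k\to k_\infty<\infty$, and $\dot k\to0$. Assume that either

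1. $A(k_\infty)$ has no eigenvalue on the imaginary axis, or
2. its only such eigenvalues are a simple nonzero pair, whose continuation $\mu(k),\bar\mu(k)$ satisfies $\operatorname{Re}\mu(k)\ge0$ for $k\le k_\infty$ near $k_\infty$.

Then $w$ decays exponentially.

**Theorem 3.** Under Assumptions 1 and 2, (13) is a smooth safe regulator of order $n+1$. For each plant, the closed loop has a Lyapunov stable equilibrium. Along every solution, $(e,v,\hat\lambda-\lambda)$ decays exponentially, with constants that may depend on the parameters and the initial state. Consequently, the least order of a smooth safe regulator whose error always decays exponentially, or is always integrable, is $n+1$.

*Proof.* Let $\tilde\lambda=\hat\lambda-\lambda$ and $k_*=1+2/\min_ib_i$, and consider

$$
V=\sum_i\Big(\frac{W_i}{b_i}+\frac{\tilde\lambda_i^2}2\Big)+\frac{(k-k_*)^2}2.
$$

By (10) and (13),

$$
\dot V\le-\sum_i\Phi_i\Big(s_i^2+\frac{\tanh^2v_i}{2b_i}\Big).
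$$

The function $V$ is positive definite and radially unbounded. Hence $(0,0,\lambda,k_*)$ is stable, all solutions are bounded, and $e,v\in L^2$. On an invariant subset of $\{\dot V=0\}$, we have $e=v=0$ and $0=\dot v_i=-b_i\tilde\lambda_i$. LaSalle's principle gives $(e,v,\tilde\lambda)\to0$. Moreover, $k$ increases to a finite limit and $\dot k\to0$.

Fix an axis. Since $F\to1$, for large $t$,

$$
\frac{d}{dt}(v\tilde\lambda)=-bF\tilde\lambda^2-bk\Phi s\tilde\lambda+Fsv\le-\frac b2\tilde\lambda^2+C(s^2+v^2).
$$

Thus $w=(e,v,\tilde\lambda)\in L^2$. For frozen $k$, the linearization of this axis has characteristic polynomial

$$
\mu^3+bk\mu^2+b(k+1)\mu+b.
$$

It has a root on the imaginary axis only if $k>0$ and $bk(k+1)=1$, in which case it equals $(\mu^2+1/k)(\mu+bk)$. For slightly smaller $k$, the real root remains negative and the Routh–Hurwitz condition $bk(k+1)>1$ fails. The complex pair then has nonnegative real part. Proposition III.6 therefore applies whatever the value of $k_\infty$.

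Minimality follows from Theorem 1 with $\beta=1$. ∎

Finally, the obstruction disappears when the drift vanishes at rest, as it does in [1].

**Proposition III.7 (No load).** Suppose that Assumption 1 holds and $f_{2i}(x_{1i},0)\equiv0$ for every $i$. Then there is a smooth safe regulator of order one for which $(e,v)$ decays exponentially along every solution.

*Proof.* Use (3) with $f_{\rm d}$ replaced by $1$. On each axis, $F=\tilde F\tanh v$ for a smooth $\tilde F$. Let $\varrho=\Phi+\tilde F^2/\Phi$, and choose

$$
\nu_i=-k\varrho_is_i,\qquad \dot k=\sum_i\varrho_is_i^2,\qquad k\in(0,\infty).
$$

Young's inequality gives $s\lambda F\le b\lambda^2\tilde F^2s^2/\Phi+\Phi\tanh^2v/(4b)$. Let $k_*=1+\max_i(2/b_i+b_i\lambda_i^2)$ and $V=\sum_iW_i/b_i+(k-k_*)^2/2$. By (10),

$$
\dot V\le-\sum_i\Big(\varrho_is_i^2+\frac{\Phi_i\tanh^2v_i}{4b_i}\Big).
$$

As before, $(e,v)\to0$, $(e,v)\in L^2$, and $k$ increases to a finite positive limit with $\dot k\to0$. The frozen characteristic polynomial of an axis is

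$$
\mu^2+b\big(k\varrho(0,0)-\lambda\tilde F(0,0)\big)\mu+bk\varrho(0,0).
$$

Its constant term is positive and its middle coefficient increases with $k$, so Proposition III.6 applies. ∎

## IV. DC Motor Example

Add a constant load torque $T_{\rm L}$ to the motor of [1]. Suppose that the electrical and friction constants are known, so that the motor torque net of friction, $u$, can be commanded through the voltage. Then

$$
\dot\theta=\omega,\qquad J\dot\omega=u-T_{\rm L},
$$

where $J>0$ and $T_{\rm L}\in\mathbb R$ are unknown. With the safe set $(-2,2)\times(-1,1)$ used in [1], we have $b=1/J$ and $\lambda=-T_{\rm L}$.

A linear PID law with positive gains gives the polynomial $J\mu^3+k_D\mu^2+k_P\mu+k_I$, which loses stability at $J=k_Pk_D/k_I$. One might try to repair this with barrier terms, a nonlinear integrand, or gains scheduled on the integrator state. Theorem 1 covers all such $C^2$ modifications. If the result is a safe regulator, then

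$$
\int_0^\infty|\theta(t)-\theta_{\rm d}|\,dt=\infty
$$

for almost every load torque, *every* inertia, and almost every initial state. The slow convergence thus affects even the motors that the linear law handled well.

Controller (11) with $\beta=1$ attains the optimal one-state rate $O(1/t)$. With a second state, (13) becomes

$$
u=-\hat\lambda-k(1-\omega^2)\Phi s,\qquad
\dot{\hat\lambda}=\frac{s}{1-\omega^2},\qquad \dot k=\Phi s^2,
$$

where

$$
\Phi=\frac{4-\theta_{\rm d}^2}{4-\theta^2},\qquad
s=\frac{4-\theta_{\rm d}^2}2\Big(\operatorname{artanh}\frac\theta2-\operatorname{artanh}\frac{\theta_{\rm d}}2\Big)+\operatorname{artanh}\omega .
$$

By Theorem 3, this law keeps every such motor safe and regulates it exponentially from every safe initial state.

## V. Conclusions

For $n$ loaded axes with no parameter bounds, time-invariant safe regulation from every initial condition needs exactly $n$ controller states. Smooth exponential regulation needs exactly $n+1$. At order $n$, the optimal decay exponent of a $C^{1,\beta}$ regulator is $1/\beta$. For the plant of [1], two states therefore suffice to admit a load and obtain exponential convergence, and no smooth controller does both with one. Whether the lower bound persists when the initial controller state is prescribed is left open.

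## Appendix A. Proof of Proposition III.5

The proof combines the standard cone estimate of invariant-manifold theory with Liouville's formula.

Split the state space as $E_c\oplus E_s$, where $E_c$ corresponds to the eigenvalues of $A$ with nonnegative real part and $E_s$ to the others. Let $r=\dim E_c\ge1$. Choose $a>0$ and an inner product making the splitting orthogonal such that

$$
\langle p,Ap\rangle\ge-a|p|^2\quad(p\in E_c),\qquad
\langle q,Aq\rangle\le-3a|q|^2\quad(q\in E_s).
$$

Property (8) does not depend on the norm. Let $\mathcal B$ be a closed ball about zero on which $\|Df-A\|\le a$. Let $Z$ be the Borel set of initial states whose solutions stay in $\mathcal B$ and satisfy (8). Every solution satisfying (8) lies in $Z$ at some integer time, and flow maps are local diffeomorphisms. It therefore suffices to show that $Z$ is null.

Consider $\dot\delta=(A+E(t))\delta$ with $\|E(t)\|\le a$, and let $Q=|\delta_c|^2-|\delta_s|^2$. Then

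$$
\tfrac12\dot Q\ge-a|\delta_c|^2+3a|\delta_s|^2-a|\delta|^2=-2aQ.
$$

Consequently,

$$
\delta(0)\in E_c\setminus\{0\}\quad\Longrightarrow\quad|\delta_s(t)|<|\delta_c(t)|\quad\text{for all }t\ge0.
\tag{16}
$$

Since $\mathcal B$ is convex, this applies to differences of solutions in $\mathcal B$, as well as to the variational equation.

Fix $q\in E_s$ and let $Z_q=\{p\in E_c:p+q\in Z\}$. Let $P_t(p)$ be the $E_c$ component at time $t$ of the solution $w$ starting at $p+q$. By (16), $P_t$ is injective on $Z_q$.

For $p\in Z_q$, let $X(t)=DP_t(p)$, and let $Y(t)$ be the derivative of the $E_s$ component with respect to $p$. By (16), $X$ is invertible and $\|YX^{-1}\|\le1$. With $E(t)=Df(w(t))-A$ written in blocks,

$$
\dot X=\big(A|_{E_c}+E_{cc}+E_{cs}YX^{-1}\big)X,\qquad X(0)=I.
$$

Since $\operatorname{tr}A|_{E_c}\ge0$, Liouville's formula gives $\det X(t)\ge\exp\big(-2r\int_0^t\|E\|\big)$. Using $|P_t(p)|\le|w(t)|$ and (8) with $L=4r$, we obtain

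$$
|P_t(p)|^{-1/2}\det DP_t(p)\to\infty\qquad\text{for every }p\in Z_q.
$$

On the other hand, injectivity and a change of variables give, for every $t$,

$$
\int_{Z_q}|P_t(p)|^{-1/2}\det DP_t(p)\,dp\le\int_{\mathcal B\cap E_c}|y|^{-1/2}dy<\infty.
$$

By Fatou's lemma, $Z_q$ is null. By Fubini's theorem, so is $Z$. ∎

## Appendix B. Proof of Proposition III.6

All estimates are for large $t$. Choose linear coordinates $(z,\xi)$, depending smoothly on $k$ near $k_\infty$, in which $z\in\mathbb C$ represents the critical pair and $\xi$ the remaining modes. Either block may be absent, in which case its terms are omitted. Then

$$
\begin{aligned}
\dot z&=\mu(k)z+Q(z,k)+O\big(|w||\xi|+|w|^3+\dot k|w|\big),\\
\dot\xi&=A_h(k)\xi+O\big(|w|^2+\dot k|w|\big),
\end{aligned}
$$

where $Q$ is quadratic in $(z,\bar z)$ and $A_h(k_\infty)$ has no eigenvalue on the imaginary axis. Treating its stable and unstable subspaces separately gives a symmetric, possibly indefinite, matrix $P$ with $A_h^{\mathsf T}P+PA_h\ge3I$ near $k_\infty$.

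We remove the effect of $Q$ by the usual normal-form step. On cubic forms in $(z,\bar z)$, differentiation along $\dot z=\mu z$ has eigenvalues $j\mu+(3-j)\bar\mu$ for $j=0,\dots,3$. All have nonzero imaginary part. Hence there is a real cubic form $T(z,k)$, smooth in $k$, whose derivative along $\dot z=\mu z$ is $-2\operatorname{Re}(\bar zQ)$.

Define

$$
R=|z|^2+T(z,k)+\xi^{\mathsf T}P\xi,\qquad \alpha=|w|^2+\dot k.
$$

The function $\alpha$ is nonnegative, integrable, and tends to zero. Since $\operatorname{Re}\mu(k)\ge0$,

$$
\dot R\ge3|\xi|^2-C|w|^2|\xi|-C\alpha|w|^2\ge2|\xi|^2-C\alpha|w|^2.
\tag{17}
$$

Also $|T|\le|z|^2/2$, so there are constants $C_1,C_2>0$ with

$$
|w|^2\le C_1R+C_2|\xi|^2.
\tag{18}
$$

Substituting (18) into (17) and using $\alpha\to0$ gives

$$
\dot R\ge|\xi|^2-C\alpha R.
$$

Thus $R\exp\big(C\int_0^t\alpha\big)$ is nondecreasing. It tends to zero, so $R\le0$. It follows that $\dot R\ge|\xi|^2$ and, by (18), that both $|w|^2$ and $-R$ are at most $C|\xi|^2$. Hence $-R$ decays exponentially, and $\int_t^\infty|w|^2\le C|R(t)|$. Finally, $|\dot w|\le C|w|$ gives

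$$
|w(t)|^2\le2\int_t^\infty|w||\dot w|\le C|R(t)|.
$$

Therefore $w$ decays exponentially. ∎
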